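# Equivalence of Collapsed and Uncollapsed Gibbs Samplers for Switching State-Space Models and Other Models with Dirichlet Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gibbs sampler for a switching state-space model, the transition matrix can be sampled or, under a Dirichlet prior, integrated out. Whiteley, Andrieu and Doucet (2010) observed no significant difference between these options and left the theory open. We settle the question for the deterministic-scan, one-at-a-time sampler, with no assumption on the likelihood. If all Dirichlet parameters exceed 2, every Monte Carlo average has the same stationary variance under the two samplers up to a constant factor, and their relaxation times are comparable. The factor is independent of the data, the length $T$ of the record and the number of regimes. The threshold is sharp: for a common parameter $\alpha_0\le2$ the worst-case factor is unbounded and equals $T^{1-\alpha_0/2+o(1)}$. For every Dirichlet prior, integrating out improves the one-step $L^2$ contraction by at most a constant. It can worsen this contraction by a power of $T$, contrary to a frequently quoted ordering of collapsed and uncollapsed samplers. The upper bounds also cover hidden Markov, mixture and topic models. They fail for particle Gibbs samplers, where the gain can be exponential.

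## 1 Introduction

A switching state-space model (SSSM) is a linear Gaussian model whose coefficients are selected by a hidden finite Markov chain. The standard Gibbs sampler removes the Gaussian states with the Kalman filter and updates the discrete states one at a time (Carter and Kohn, 1996; Gerlach et al., 2000). Under a Dirichlet prior, the transition matrix can either be drawn once per sweep or be integrated out, at essentially the same cost. The same choice between an *uncollapsed* and a *collapsed* sampler arises for mixtures (Diebolt and Robert, 1994), hidden Markov models (Gao and Johnson, 2008) and topic models (Griffiths and Steyvers, 2004).

Since the work of Liu (1994) and Liu et al. (1994), collapsing has usually been recommended when it is cheap. In Gaussian random effects models it can improve the convergence rate by an unbounded factor (Papaspiliopoulos et al., 2020). Yet Whiteley et al. (2010, Section 5.1.2) could not detect an advantage either way for the transition matrix of an SSSM, and they asked for a theoretical study. They pointed to a trade-off: collapsing removes a conditioning variable, but it makes every discrete state interact with every other.

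Existing comparisons do not quantify this trade-off. Ascolani et al. (2026, Proposition 5) show that the random-scan collapsed sampler for a mixture has no larger asymptotic variance than the uncollapsed one, which leaves the size of the gain open. Mak and Hobert (2026) study when the existence of a spectral gap passes between a Gibbs sampler and its collapsed variants. Terenin et al. (2017) give an example in which a collapsed sampler is the slower one. Moreover, the sweeps used in practice are deterministic and non-reversible, and transferring results from random scans loses powers of the dimension in general (Roberts and Rosenthal, 2015; He et al., 2016; Gaitonde and Mossel, 2024).

We prove a two-sided comparison of the deterministic sweeps themselves. It holds for every likelihood, including multimodal ones for which both samplers are exponentially slow, and it identifies the prior strength at which a uniform constant ceases to exist. The main tool is an inequality which bounds the sensitivity of a Gibbs sweep to a parameter by the variance that the same sweep removes.

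Section 2 describes the models and Section 3 the samplers. The results are stated in Section 4 and applied in Section 5. Section 6 treats general parameters and discusses what remains open. Proofs are in the appendices.

## 2 Switching state-space models

### 2.1 Model

Let $X_{1:T}$ be a Markov chain on a finite set $\mathcal X$ with transition matrix $P$. Given this chain, states $Z_t$ and observations $Y_t$ follow a linear Gaussian model whose coefficients at time $t$ depend on $X_t$, on a parameter $\theta$ and possibly on a known input. The rows of $P$ have independent Dirichlet priors, independent of $\theta$. The law $\nu_\theta$ of $X_1$ does not involve $P$.

Write $x=x_{1:T}$ and $L_\theta(x)=\nu_\theta(x_1)p_\theta(y_{1:T}\mid x)$. With the Gaussian states integrated out, the posterior is

$$
\pi(x,d\theta,dP)\propto L_\theta(x)\prod_{t=2}^TP_{x_{t-1}x_t}\;p(d\theta)\,p(dP).\tag{1}
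$$

### 2.2 A general Dirichlet model

Only the following structure of (1) will be used. A finite set $\mathcal C$ of *cells* is partitioned into *rows* of at least two cells each. The array $P=(P_c)_{c\in\mathcal C}$ is a probability vector on each row. For $u\in(0,\infty)^{\mathcal C}$, let $\mu_u$ be the law under which the rows are independent and Dirichlet with parameters $u$.

A path $x\in\mathcal X^T$ determines finitely many *draws*. Draw $j$ falls in a cell $c_j(x)$ which depends only on the coordinates of $x$ in a set $I_j$ of *sites*. Each $I_j$ contains at most $b$ sites, and each site belongs to at most $a$ of these sets, where $a,b\ge1$ are integers. Let $n_c(x)$ be the number of draws in cell $c$. The target is

$$
\pi(x,d\theta,dP)\propto L_\theta(x)\prod_{c\in\mathcal C}P_c^{\,n_c(x)}\;p(d\theta)\,\mu_\alpha(dP),\tag{2}
$$

where $L$ is **any** non-negative measurable function for which (2) is proper. Given $(x,\theta)$, the law of $P$ is $\mu_{u(x)}$ with $u(x)=\alpha+n(x)$. We denote by $\Omega$ a set of paths outside which $L$ vanishes. One may always take $\Omega=\mathcal X^T$.

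In (1) the cells are pairs of regimes, the draws are the $T-1$ transitions, and $a=b=2$.

## 3 Gibbs samplers for switching state-space models

### 3.1 The two algorithms

Let $R$ be any Markov kernel which keeps $x$ fixed and preserves $\pi(d\theta\mid x)$. In an SSSM it would typically draw the Gaussian states and then $\theta$. Write $x_{-t}$ for $x$ with site $t$ omitted.

---

**Collapsed sampler, one iteration**

- For $t=1,\dots,T$, draw $x_t$ from $\pi(\cdot\mid x_{-t},\theta)$.
- Update $\theta$ using $R$.

**Uncollapsed sampler, one iteration**

- Draw $P$ from $\mu_{u(x)}$.
- For $t=1,\dots,T$, draw $x_t$ from $\pi(\cdot\mid x_{-t},\theta,P)$.
- Update $\theta$ using $R$.

---

Both produce a Markov chain $\xi(k)=(X(k),\theta(k))$ with the same invariant law. Norms and inner products are those of $L^2(\pi)$, and $\mathcal H$ is the subspace of functions of $(x,\theta)$. Define the orthogonal projections

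$$
\Pi=\mathbb E[\,\cdot\mid x,\theta],\qquad \Pi_t=\mathbb E[\,\cdot\mid x_{-t},\theta],\qquad Q_t=\mathbb E[\,\cdot\mid x_{-t},\theta,P].
$$

The Markov operators of the two chains on $\mathcal H$ are

$$
K_{\rm col}=\Pi_1\cdots\Pi_TR,\qquad K_{\rm unc}=\Pi Q_1\cdots Q_TR.\tag{3}
$$

### 3.2 Measures of efficiency

For either chain started in stationarity, and for $f_1,\dots,f_\ell\in\mathcal H$, put

$$
V(f_1,\dots,f_\ell)=\operatorname{Var}\sum_{k=1}^{\ell}f_k(\xi(k)).\tag{4}
$$

These numbers determine the usual $L^2$ criteria. The asymptotic variance is $\sigma^2(f)=\limsup_\ell \ell^{-1}V(f,\dots,f)$, and the mean squared jump of $g$ is $V(-g,g)$. The maximal correlation $\rho(k)$ at lag $k$ is the norm of $K^k$ on centred functions. It is determined by (4) because

$$
\|g\|^2-\|K^kg\|^2=\inf_{h\in\mathcal H}\operatorname{Var}\{g(\xi(k+1))-h(\xi(1))\}.\tag{5}
$$

The relaxation time is $\tau=\inf\{k:\rho(k)\le1/2\}$.

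### 3.3 The classical ordering

Suppose there is no $\theta$. Let $\bar\rho$ be the norm, on centred functions of $(x,P)$, of $Q_1\cdots Q_T\Pi$, the uncollapsed sampler with $P$ visited last. Clearly $\rho_{\rm unc}(1)\le\bar\rho$. The inequality

$$
\rho_{\rm col}(1)\le\bar\rho\tag{6}
$$

was proved for two sites by Liu et al. (1994). Theorem 1 of Liu (1994) is commonly quoted as giving (6) for any number of sites; see for instance Papamichalis and Ruane (2026, Remark A.17). Theorem 3 below shows that (6) does not hold in this generality.

## 4 Comparison of the algorithms

### 4.1 A two-sided bound

Our only assumption concerns the posterior Dirichlet parameters.

**(A1)** There are $s\in[0,1]$ and $\delta>0$ such that
$$
\alpha_c+n_c(x)-s\{n_c(x')-n_c(x)\}\ge\delta
$$
for every cell $c$ and all $x,x'\in\Omega$ which differ in at most one site.

If changing one site increases each count by at most $d$, then (A1) holds for every likelihood whenever $sd<\min_c\alpha_c$. For an SSSM, $d=2$.

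**Theorem 1.** *Assume (A1). There is a constant $C$, depending only on $a$, $b$ and $\delta$, such that the following hold with $M=CT^{1-s}$.*

1. *For every $\ell\ge1$ and all $f_1,\dots,f_\ell\in\mathcal H$,*
$$
M^{-1}V_{\rm col}(f_1,\dots,f_\ell)\le V_{\rm unc}(f_1,\dots,f_\ell)\le M\,V_{\rm col}(f_1,\dots,f_\ell).\tag{7}
$$
2. *For every $f$ and $k$, the values of $\sigma^2(f)$ and of $1-\rho(k)^2$ for the two samplers agree within a factor $M$. Their relaxation times agree within a factor $\lceil2M\rceil$.*

When $s=1$ the factor is independent of the likelihood, of $T$, of the numbers of regimes and cells, and of $R$. Since sites can be relabelled, any fixed scan order is allowed.

The proof writes the difference of the two sweeps as a sum of $T$ terms. Each term measures how one site shifts the conditional mean, over $P$, of a partly swept function. This shift is a derivative in $\log P$ divided by a count. Lemma 1 in Appendix A bounds all these derivatives by the variance which the sweep removes. A slowly mixing function is therefore insensitive to $P$ to a matching degree, which is why no mixing assumption is needed.

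### 4.2 Arbitrary Dirichlet priors

Under a weak prior, (A1) with $s=1$ fails only on paths for which some cell is almost empty. Such paths matter little if their posterior probability is small.

**Proposition 1.** *Suppose (A1) holds with $s=1$ when $\Omega$ is replaced by a set $\Omega_0$ of posterior probability $1-\varepsilon>0$. Let $\bar f$ be the average over $\ell$ stationary iterations of a function with values in $[0,1]$. With $C$ as in Theorem 1,*
$$
\operatorname{Var}_{\rm unc}(\bar f)\le C\operatorname{Var}_{\rm col}(\bar f)+(C+1)\,\ell T\varepsilon,
$$
*and the same holds with the samplers exchanged.*

The next result limits the gain from collapsing without any condition on the counts.

**Theorem 2.** *For every Dirichlet prior there is a constant $C'$, depending only on $a$, $b$, $|\mathcal C|$ and $\min_c\alpha_c$, such that for every $T$, every likelihood and every $g\in\mathcal H$:*

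1. *$\|g\|^2-\|K_{\rm col}g\|^2\le C'(\|g\|^2-\|K_{\rm unc}g\|^2)$. In particular $1-\rho_{\rm col}(1)^2\le C'\{1-\rho_{\rm unc}(1)^2\}$.*
2. *$V_{\rm col}(-g,g)\le C'\,V_{\rm unc}(-g,g)$.*
3. *For the symmetrised samplers $K^*K$, which alternate backward and forward iterations, collapsing reduces no asymptotic variance by more than a factor $2C'$.*

### 4.3 Sharpness

**Theorem 3.** *Consider (1) with two regimes, no $\theta$, and all Dirichlet parameters equal to $\alpha_0\in(0,2]$. There is $\kappa>0$, depending only on $\alpha_0$, with the following property. For every sufficiently large odd $T$ there is a likelihood for which both samplers are irreducible on its support and:*

1. *some function $f$ has $\sigma^2_{\rm col}(f)\le2$ and $\sigma^2_{\rm unc}(f)\ge\kappa\sum_{k=1}^Tk^{-\alpha_0/2}$;*
2. *$1-\rho_{\rm col}(1)^2\le\kappa^{-1}T^{-2}$, whereas $1-\bar\rho^{\,2}\ge\kappa T^{-1-\alpha_0/2}$.*

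*Up to normalisation, this likelihood is a limit of SSSM likelihoods. The lower bound on $M$ implied by part 1 therefore holds within the class of SSSMs.*

**Remark 1.** By Theorems 1 and 3, the smallest $M$ for which (7) holds for all two-regime SSSMs is bounded in $T$ if and only if $\alpha_0>2$. For $\alpha_0\le2$ it equals $T^{1-\alpha_0/2+o(1)}$ along odd $T$. Part 2 contradicts (6) for large $T$ whenever $\alpha_0<2$, which includes the flat prior. It also shows that part 1 of Theorem 2 cannot be reversed for these priors.

## 5 Applications

### 5.1 Example 1: Transition matrix of a switching model

Changing $x_t$ increases a diagonal count by at most 2 and an off-diagonal count by at most 1. The two samplers are thus equivalent within a constant, for all data, as soon as the diagonal Dirichlet parameters exceed 2 and the others exceed 1. No stability, identifiability or correct specification of the Gaussian model is required.

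Whiteley et al. (2010) used flat priors, to which Theorem 2 applies directly. Proposition 1 applies with $\delta=1$, taking for $\Omega_0$ the paths on which each self-transition occurs at least twice and each other transition at least once. When these paths carry nearly all the posterior mass, the variances are comparable within an absolute constant, up to the stated additive error. Theorem 3 shows that some such condition is needed.

### 5.2 Example 2: Mixtures and topic models

For the weights of a finite mixture, $a=b=d=1$. In latent Dirichlet allocation, each word is a site with two draws, one in a document–topic cell and one in a topic–word cell. Hence $a=2$ and $b=d=1$. In both models Theorem 1 gives a constant $M$ when all Dirichlet parameters exceed 1, and $M=T^{o(1)}$ for flat priors. For topic models these bounds hold for every corpus, vocabulary and number of topics.

In these models the sites are independent given $(\theta,P)$. The uncollapsed sweep can be run in parallel and does not depend on the scan order. When $M$ is constant, this has two consequences:

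- The sequential sampler of Griffiths and Steyvers (2004) is equivalent within a constant to the fully parallel data augmentation sampler.
- Any two scan orders of the collapsed sampler satisfy (7) with the constant $M^2$. For general targets, scan orders can differ by powers of $T$ (He et al., 2016).

### 5.3 Example 3: Particle Gibbs

Whiteley et al. (2010) raised the same issue for their discrete particle Gibbs sampler. That algorithm can change all sites in one move, and no comparable universal bound holds.

**Proposition 2.** *Take two regimes, flat priors and $T=2m+1\ge3$. There is a likelihood for which the discrete particle Gibbs sampler, with $N\ge4$ particles and $P$ integrated out, produces independent posterior draws. With $P$ sampled, its relaxation time is at least $2^{m-3}$ for every $N$.*

## 6 Discussion and extensions

For one-at-a-time samplers, integrating out a Dirichlet parameter can change the order of $L^2$ efficiency only through cells which are nearly empty under a weak prior. In all other cases, a bound on the variance or relaxation time of either sampler transfers to the other. In particular, collapsing cannot then cure slow mixing caused by multimodality.

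Part of the argument applies to an arbitrary parameter.

**Proposition 3.** *Let $\pi$ be any joint law of $(x_1,\dots,x_T,P)$ on standard Borel spaces, with $P$ drawn from its conditional law in the uncollapsed sampler. Let $\varrho_t=\|(\Pi-\Pi_t)(Q_t-\Pi_t)\|$ be the maximal correlation of $x_t$ and $P$ given $x_{-t}$. If $\beta=\sum_t\varrho_t^2/(1-\varrho_t^2)$ is finite, then (7) holds with $M=16\beta^2+2$.*

So collapsing has a bounded effect whenever $\varrho_t^2=O(1/T)$ uniformly in $t$. The Gaussian states of an SSSM typically remain strongly correlated with each individual $x_t$, which is consistent with the large gains obtained by removing them.

Several questions remain. The constants produced by our proofs are large, and their best values are unknown. The results concern stationary variances and $L^2$ convergence, and do not give a constant-factor comparison of mixing times from worst-case starting points. Finally, any positive result for particle Gibbs will need assumptions on the likelihood.

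## A Sensitivity of a sweep

For $f\in\mathcal H$ define

$$
F_0=f,\quad F_t=Q_tF_{t-1},\quad \Delta_t=F_{t-1}-F_t,\quad D=\sum_{t=1}^T\|\Delta_t\|^2=\|f\|^2-\|F_T\|^2.\tag{8}
$$

Estimates involving $D$ are proved for fixed $\theta$ and then integrated, so we suppress $\theta$ and work on the finite set $\{L>0\}$.

The operator $Q_t$ averages over $x_t$ with weights proportional to $L(x)\prod_cP_c^{n_c(x)}$. This defines $F_t(x,P)$ as a smooth function of an arbitrary positive array $P$, normalised or not.

Let $\mathcal G$ consist of all single cells and all rows. For $\gamma\in\mathcal G$, write $n_\gamma$ and $u_\gamma$ for the sums over $c\in\gamma$, and put

$$
\partial_\gamma=\sum_{c\in\gamma}P_c\frac{\partial}{\partial P_c},\qquad r_{\gamma,t}(x)=\#\{j:t\in I_j,\ c_j(x)\in\gamma\}.
$$

Note that $r_{\gamma,t}\le a$ and $\sum_{\gamma\in\mathcal G}r_{\gamma,t}\le2a$. The following inequality is of Hardy type. It does not involve the prior.

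**Lemma 1.** *For every $f\in\mathcal H$,*
$$
\sum_{t=1}^T\sum_{\gamma\in\mathcal G}\mathbb E\left[\Big(r_{\gamma,t}+\frac1T\Big)\frac{(\partial_\gamma F_t)^2}{(1+n_\gamma)^2}\right]\le160\,a^3b^4D.\tag{9}
$$

**Proof.** Fix $\gamma$, and write $r_t=r_{\gamma,t}$ and $H_t=\partial_\gamma F_t$. Differentiating the weights in $Q_t$ produces the conditional covariance of $F_{t-1}$ and $n_\gamma$. Since $n_\gamma-r_t$ does not depend on $x_t$,

$$
H_0=0,\qquad H_t=Q_t(H_{t-1}+r_t\Delta_t).\tag{10}
$$

In particular $F_t$ and $H_t$ are bounded in $P$. Introduce the running count

$$
v_t=v_{\gamma,t}=2ab^2+\sum_{k\le t}r_k=2ab^2+\sum_{j:\,c_j(x)\in\gamma}|I_j\cap\{1,\dots,t\}|.\tag{11}
$$

Let $\bar v=\bar v_{\gamma,t}$ be the last expression with the draws satisfying $t\in I_j$ removed. It does not depend on $x_t$, and $r_t\le v_t-\bar v\le br_t$.

Put $y=(v_t-\bar v)/\bar v$. As $r_t\le a$ and $\bar v\ge2ab^2$, we have $y^2\le r_t/(2\bar v)$. Using $1/(1+y)\le1-y+y^2$,

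$$
\frac{v_{t-1}+r_t/4}{\bar v}=1+y-\frac{3r_t}{4\bar v},\qquad
\bar v\Big(\frac1{v_t}+\frac{r_t}{4v_t^2}\Big)\le1-y+\frac{3r_t}{4\bar v}.
$$

The two left-hand sides are positive and sum to at most 2. The same is true after applying $Q_t$, so the arithmetic–geometric mean inequality gives

$$
Q_t\Big(v_{t-1}+\frac{r_t}4\Big)\;Q_t\Big(\frac1{v_t}+\frac{r_t}{4v_t^2}\Big)\le1.\tag{12}
$$

By (10) and the Cauchy–Schwarz inequality,

$$
H_t^2\le Q_t\Big(\frac{H_{t-1}^2}{v_{t-1}}+4r_t\Delta_t^2\Big)\;Q_t\Big(v_{t-1}+\frac{r_t}4\Big).
$$

Multiply by the second factor in (12) and take expectations, recalling that $H_t$ does not depend on $x_t$. Summing the resulting inequalities yields, for every $t$,

$$
\mathbb E\frac{H_t^2}{v_t}+\frac14\sum_{k\le t}\mathbb E\frac{r_kH_k^2}{v_k^2}\le4\sum_{k\le t}\mathbb E[r_k\Delta_k^2].
$$

Since $v_t\ge1$, it follows that $\sum_t\mathbb E[(r_t+1/T)H_t^2/v_t^2]\le20\sum_t\mathbb E[r_t\Delta_t^2]$. Now use $v_t\le2ab^2(1+n_\gamma)$ and sum over $\gamma$. ∎

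## B Dirichlet distributions

Let $\mathbf e_c$ be the unit vector of cell $c$, and let $i$ be the row containing $c$.

**Lemma 2.** *(i) If $F$ is a smooth function of a positive array, and $F$ and all $\partial_\gamma F$ are bounded, then*
$$
\mu_{w+\mathbf e_c}(F)-\mu_w(F)=\frac{\mu_w(\partial_cF)}{w_c}-\frac{\mu_{w+\mathbf e_c}(\partial_iF)}{w_i}.\tag{13}
$$

*(ii) Let $s\in[0,1]$. Suppose all entries of $u$, $u'$, $w$ and $\tilde w=2w-su'-(1-s)u$ are at least $\delta$, and that $\|u'-u\|_1\le k$ and $\|w-u\|_1\le k$. Then for every measurable $H$,*
$$
\mu_w(|H|)^2\le C(k,\delta)\,T^{1-s}\{\mu_{u'}(H^2)+T^{-1}\mu_u(H^2)\}.\tag{14}
$$

**Proof.** (i) Obtain $P$ by normalising, row by row, independent variables $\zeta_c\sim{\rm Gamma}(w_c,1)$. The usual integration by parts for the Gamma law gives
$$
\mathbb E[(\zeta_c-w_c)F]=\mathbb E\Big[\zeta_c\frac{\partial F}{\partial\zeta_c}\Big]=\mu_w(\partial_cF-P_c\,\partial_iF).
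$$
Size biasing gives $\mathbb E[\zeta_cF]=w_c\,\mu_{w+\mathbf e_c}(F)$ and $\mu_w(P_cH)=(w_c/w_i)\,\mu_{w+\mathbf e_c}(H)$. Dividing by $w_c$ proves (13).

(ii) Let $p_u$ be the density of $\mu_u$, with normalising constant $B(u)=\prod_c\Gamma(u_c)/\prod_i\Gamma(u_i)$. By Cauchy–Schwarz,
$$
\mu_w(|H|)^2\le\frac{B(\tilde w)B(u')^sB(u)^{1-s}}{B(w)^2}\int H^2\,p_{u'}^{\,s}\,p_u^{1-s}.
$$
On arrays with entries at least $\delta$, all second partial derivatives of $\log B$ are bounded in modulus by $(\log\Gamma)''(\delta)$. Expand the logarithm of the prefactor about $u$. The constant and linear terms cancel, and the remainder is at most $6k^2(\log\Gamma)''(\delta)$. Finally, $p_{u'}^sp_u^{1-s}\le T^{1-s}(p_{u'}+p_u/T)$. ∎

## C Proofs

Within each proof, $C$ denotes a constant which may change from line to line and has only the dependence allowed in the statement. With $F_t$ as in (8), put
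$$
\Sigma=\sum_{t=1}^T\|(\Pi-\Pi_t)F_t\|^2.
$$

**Lemma 3.** *Under (A1), $\Sigma\le C(a,b,\delta)\,T^{1-s}D$.*

**Proof.** Let $x$ and $x'$ be paths in the support which agree off site $t$. Write $u=u(x)$, $u'=u(x')$ and $F=F_t(x,\cdot)=F_t(x',\cdot)$. Move from $u$ to the coordinatewise maximum $u\vee u'$ in unit steps. There are at most $a$ steps. Each increments a cell with $u'_c>u_c$, so that $r_{c,t}(x')\ge1$ and $r_{i,t}(x')\ge1$.

By (13), $|\mu_{u\vee u'}(F)-\mu_u(F)|$ is at most a sum of $2a$ or fewer terms of the form
$$
\mu_w(|\partial_\gamma F|)/u_\gamma,\qquad u\le w\le u\vee u',\quad r_{\gamma,t}(x')\ge1.
$$
By (A1), all entries of $u$, $u'$ and $u-s(u'-u)$ are at least $\delta$. Since $\tilde w\ge u-s(u'-u)$, the bound (14) applies with $k=2a$. Also $u_\gamma\ge\max\{\delta,n_\gamma(x)\}$ and $n_\gamma(x')\le n_\gamma(x)+a$. Therefore

$$
\{\mu_{u\vee u'}(F)-\mu_u(F)\}^2\le CT^{1-s}\sum_{\gamma\in\mathcal G}\left[\frac{r_{\gamma,t}(x')\,\mu_{u'}((\partial_\gamma F)^2)}{(1+n_\gamma(x'))^2}+\frac{\mu_u((\partial_\gamma F)^2)}{T(1+n_\gamma(x))^2}\right].\tag{15}
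$$

Now draw $X$ from the posterior, and obtain $X'$ from it by a collapsed update of site $t$. The pair is exchangeable, and $\Pi F_t(x)=\mu_{u(x)}(F)$. Hence
$$
\|(\Pi-\Pi_t)F_t\|^2=\tfrac12\,\mathbb E\{\mu_{u(X)}(F)-\mu_{u(X')}(F)\}^2\le2\,\mathbb E\{\mu_{u(X)\vee u(X')}(F)-\mu_{u(X)}(F)\}^2.
$$
Both $X$ and $X'$ have the posterior law. Taking expectations in (15), summing over $t$ and applying (9) completes the proof. ∎

The second half of the next proof is a quantitative form of a known implication in operator theory, from Shmul'yan equivalence to Harnack equivalence of contractions (Khatskevich et al., 1991; Badea and Suciu, 2015).

**Lemma 4.** *If $\Sigma\le M_0D$ for every $f\in\mathcal H$, then (7) holds with $M=4M_0+2$.*

**Proof.** Given $g\in\mathcal H$, set $G_{T+1}=Rg$ and $G_t=\Pi_tG_{t+1}$. Since $Q_tG_t=G_t$, we have $\langle F_{t-1},G_t\rangle=\langle F_t,G_t\rangle$. Thus
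$$
\langle f,(K_{\rm unc}-K_{\rm col})g\rangle=\langle F_T,G_{T+1}\rangle-\langle F_0,G_1\rangle=\sum_t\langle F_t,G_{t+1}-G_t\rangle.
$$
The increment $G_{t+1}-G_t$ lies in the range of the projection $\Pi-\Pi_t$. The squared norms of these increments sum to $\|Rg\|^2-\|K_{\rm col}g\|^2$. Moreover $K_{\rm unc}^*f=R^*\Pi F_T$, so $D\le\|f\|^2-\|K_{\rm unc}^*f\|^2$. Cauchy–Schwarz gives

$$
\langle f,(K_{\rm unc}-K_{\rm col})g\rangle^2\le M_0\,(\|f\|^2-\|K^*_{\rm unc}f\|^2)\,(\|g\|^2-\|K_{\rm col}g\|^2).\tag{16}
$$

Centre $f_1,\dots,f_\ell$ and define
$$
g_k=\sum_{j\ge k}K_{\rm col}^{\,j-k}f_j,\qquad h_k=\sum_{j\le k}(K^*_{\rm unc})^{k-j}f_j.
$$
For either chain, $V=\sum_k\|f_k\|^2+2\sum_{j<k}\langle f_j,K^{k-j}f_k\rangle$. Squaring the recursions $g_k=f_k+K_{\rm col}g_{k+1}$ and $h_k=f_k+K^*_{\rm unc}h_{k-1}$ shows that
$$
V_{\rm col}=\|g_1\|^2+\sum_{k=2}^{\ell}(\|g_k\|^2-\|K_{\rm col}g_k\|^2),\qquad
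V_{\rm unc}=\|h_\ell\|^2+\sum_{k=1}^{\ell-1}(\|h_k\|^2-\|K^*_{\rm unc}h_k\|^2).
$$
Telescoping the differences of powers of the two operators gives
$$
V_{\rm unc}-V_{\rm col}=2\sum_{k=1}^{\ell-1}\langle h_k,(K_{\rm unc}-K_{\rm col})g_{k+1}\rangle.
$$
By (16), $|V_{\rm unc}-V_{\rm col}|\le2(M_0V_{\rm unc}V_{\rm col})^{1/2}$. The right side is at most $V_{\rm unc}/2+2M_0V_{\rm col}$, which gives the upper bound in (7). The lower bound follows in the same way. ∎

**Proof of Theorem 1.** Part 1 follows from Lemmas 3 and 4. It implies the claim on $\sigma^2(f)$ and, through (5), the claim on $\rho(k)$. If one sampler has $\rho(k)\le1/2$, the other has $\rho(k)^2\le1-3/(4M)$. By submultiplicativity the latter has $\rho(\lceil2M\rceil k)^2\le e^{-3/2}<1/4$. ∎

**Proof of Proposition 1.** Theorem 1 applies to the likelihood restricted to $\Omega_0$. For either sampler, record the stationary trajectory after every elementary update. Restriction can only increase the probability of an initial state in $\Omega_0$, or of a site update which stays in $\Omega_0$. It does not alter the updates of $P$ and $\theta$.

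The original and restricted trajectory laws thus differ in total variation by at most the probability that the original trajectory visits the complement of $\Omega_0$. By stationarity this is at most $\ell T\varepsilon$. The variances of a $[0,1]$-valued statistic under two laws differ by at most their total variation distance, and the result follows. ∎

**Proof of Theorem 2.** Let $f_0=f$ and $f_t=\Pi_tf_{t-1}$. We first prove that

$$
\sum_t\|f_{t-1}-f_t\|^2+\|f_T-\Pi F_T\|^2\le C(\|f\|^2-\|\Pi F_T\|^2).\tag{17}
$$

The idea is to average $F_t$ under a stronger prior, and to show that these averages nearly follow the collapsed recursion.

*Step 1: a regularised average.* Let $\mathbf 1$ be the array of ones, and define
$$
\widetilde\Pi F(x)=\mu_{u(x)+a\mathbf 1}(F(x,\cdot)).
$$
This operator fixes functions of $x$. Its norm is at most $C$, by (14) with $u'=u$ and $s=1$. Put
$$
h_t=\widetilde\Pi F_t,\qquad e_t=(I-\Pi_t)h_t,\qquad e_t'=\Pi_t(h_t-h_{t-1})=-\Pi_t\widetilde\Pi\Delta_t.
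$$
Repeat the proof of Lemma 3 with the path from $u$ to $u\vee u'$ translated by $a\mathbf 1$. Every $w$ on the translated path satisfies $2w-u'\ge u$. So (14) applies with $s=1$, $\delta=\min_c\alpha_c$ and $k=a|\mathcal C|+2a$, and we obtain

$$
\sum_t\|e_t\|^2\le CD.\tag{18}
$$

*Step 2: weights.* Using (11) for single cells, set
$$
\Lambda_t=\sum_c\frac1{v_{c,t}},\qquad \bar\Lambda_t=\sum_c\frac1{\bar v_{c,t}},\qquad \omega_t=\Lambda_{t-1}-\Lambda_t=\sum_c\frac{r_{c,t}}{v_{c,t-1}v_{c,t}}\le1.
$$
Then $\Lambda_t\le|\mathcal C|$, and $\bar\Lambda_t$ does not depend on $x_t$. Since $\bar v_{c,t}\le v_{c,t-1}\le2\bar v_{c,t}$,

$$
0\le\bar\Lambda_t-\Lambda_{t-1}\le\bar\Lambda_t-\Lambda_t\le2b\,\omega_t\le2b\sqrt{\omega_t}.\tag{19}
$$

Let $z=B(u(x)+a\mathbf 1)/B(u(x))$, and let $\bar z$ be the same ratio after deleting the draws which involve site $t$. Then $\bar z$ does not depend on $x_t$. We have $z\,\widetilde\Pi\Delta_t=\Pi(\Delta_t\prod_cP_c^a)$, and $\Pi_t$ annihilates this because $Q_t\Delta_t=0$. Hence
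$$
e'_t=\Pi_t\{(z/\bar z-1)\widetilde\Pi\Delta_t\}.
$$
Adding one to $w_c$ multiplies $B(w+a\mathbf 1)/B(w)$ by $(1+a/w_c)/(1+a|i|/w_i)$, where $|i|$ is the size of the row. It follows that
$$
|z/\bar z-1|\le C\sum_c\frac{r_{c,t}}{1+n_c}\le C\sqrt{\omega_t}.
$$
For every function $\varphi$ of $x_{-t}$ we therefore have

$$
|\langle\varphi,e'_t\rangle|\le C\,\|\sqrt{\omega_t}\,\varphi\|\,\|\Delta_t\|.\tag{20}
$$

*Step 3: two energy estimates.* Let $d_t=h_t-f_t$, $\bar d_t=\Pi_td_t$ and $q_t=(I-\Pi_t)d_{t-1}$. Then
$$
d_0=0,\qquad d_t=\bar d_t+e_t,\qquad d_{t-1}=\bar d_t-e'_t+q_t.
$$
Write $A_1=\sum_t\|q_t\|^2$ and $A_2=\sum_t\mathbb E[\omega_t\bar d_t^{\,2}]$. By orthogonality,
$$
\|d_t\|^2-\|d_{t-1}\|^2\le\|e_t\|^2-\|q_t\|^2+2\langle\bar d_t,e'_t\rangle.
$$
Summing and using (18) and (20) gives

$$
A_1+\|d_T\|^2\le CD+C\sqrt{A_2D}.\tag{21}
$$

With the weights inserted,
$$
\mathbb E[\Lambda_td_t^2-\Lambda_{t-1}d_{t-1}^2]\le\mathbb E\big[-\omega_t\bar d_t^{\,2}+\Lambda_te_t^2+2\Lambda_t\bar d_te_t-2\Lambda_{t-1}\bar d_tq_t+2\Lambda_{t-1}\bar d_te'_t\big].
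$$
Since $\Pi_te_t=\Pi_tq_t=0$, we may subtract $\bar\Lambda_t$ from the weights in the third and fourth terms and use (19). To the last term apply (20) with $\varphi=\bar d_t\,\Pi_t\Lambda_{t-1}$. The left sides sum to a non-negative number, so
$$
A_2\le CD+C\sqrt{A_2}\,(\sqrt D+\sqrt{A_1}).
$$
Thus $A_2\le C(D+A_1)$, and (21) yields $A_1+\|d_T\|^2\le CD$. Now (17) follows from the identities
$$
f_{t-1}-f_t=e_t+(I-\Pi_t)\widetilde\Pi\Delta_t-q_t,\qquad f_T-\Pi F_T=\widetilde\Pi(F_T-\Pi F_T)-d_T,
$$
together with $D+\|F_T-\Pi F_T\|^2=\|f\|^2-\|\Pi F_T\|^2$.

*Step 4: conclusion.* Apply (17) to $f=Rg$ with the sites in reverse order, so that $f_T=K_{\rm col}g$ and $\Pi F_T=K_{\rm unc}g$. Since $\|Rg\|\le\|g\|$, this gives part 1, and also
$$
\|K_{\rm col}g-K_{\rm unc}g\|^2\le C(\|g\|^2-\|K_{\rm unc}g\|^2).
$$
Part 2 follows because $V(-g,g)=\|g\|^2-\|Kg\|^2+\|g-Kg\|^2$.

For part 3, the chain $K^*K$ is reversible with a positive operator. For centred $f$ its asymptotic variance satisfies $\sigma^2(f)\ge\|f\|^2$ and
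$$
\sigma^2(f)+\|f\|^2=2\sup_g\{2\langle f,g\rangle-\|g\|^2+\|Kg\|^2\}.
$$
By part 1, the uncollapsed supremum is at most $C'$ times the collapsed one, which proves the claim. ∎

**Proof of Theorem 3.** The construction adds a random parameter to the hard-core example of Roberts and Rosenthal (2015). Below, $\kappa>0$ may decrease from line to line.

Let $T=2m+1$ and $x^{(0)}=(1,0,1,\dots,0,1)$. For $1\le j\le m$, obtain $x^{(j)}$ by setting coordinate $2j$ to 1. We identify $x^{(j)}$ with $j$. The conditional law of $P$ is $\mu^0$ in state 0, and is a common law $\mu^1$ in all other states. Under $\mu^0$, the variables $P_{11}$ and $P_{00}$ are independent ${\rm Beta}(\alpha_0,\alpha_0+m)$.

Set $L(0)=1$, $L(j)=\lambda$ for $j\ge1$, and $L=0$ elsewhere, where
$$
\frac1\lambda=\mu^0\Big(\frac{P_{11}^2}{P_{10}P_{01}}\Big)=\frac{\alpha_0(\alpha_0+1)(2\alpha_0+m-1)}{(\alpha_0+m-1)^2(2\alpha_0+m)}.
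$$
The posterior is then uniform on $\{0,\dots,m\}$. Given $P$, the odds of any $j\ge1$ against 0 are
$$
O=\frac{\lambda P_{11}^2}{P_{10}P_{01}}=\frac{d\mu^1}{d\mu^0}.
$$

Condition on a value $P_{01}\ge1/2$; such values have $\mu^0$-probability at least $1/2$. For $k\ge1$, the event $1/k\le O\le2/k$ is then an interval for $P_{11}$ whose endpoints and length are of order $m^{-1}k^{-1/2}$. On this interval the density of $P_{11}$ is at least $\kappa m^{\alpha_0}P_{11}^{\alpha_0-1}$. Therefore

$$
\mu^0\big(\tfrac1k\le O\le\tfrac2k\big)\ge\kappa k^{-\alpha_0/2},\qquad \mu^1\big(\tfrac1k\le O\le\tfrac2k\big)\ge\kappa k^{-1-\alpha_0/2}.\tag{22}
$$

In state $j\ge1$ only site $2j$ can change. Once it is released, later even sites are tried in turn until one is set to 1. A sweep thus moves $j$ to $\max(j,1)+J$, where
$$
\mathbb P(J=k\mid O)=O(1+O)^{-k-1},\qquad k\ge0,
$$
and a value above $m$ means state 0. The collapsed sweep is the case $O\equiv1$. Both chains are irreducible.

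Let $g(j)=\max\{0,\min(j,m+1-j)\}$. This function is 1-Lipschitz on the non-negative integers and respects the convention just made. We shall also use the elementary bound

$$
\operatorname{Var}(U)\ge\mathbb P(U=u_0)\,\mathbb E(U-u_0)^2.\tag{23}
$$

*Part 1.* Take $f=g-K_{\rm unc}g$. The martingale decomposition of its partial sums gives
$$
\sigma^2_{\rm unc}(f)=\mathbb E\operatorname{Var}\{g(X(2))\mid X(1)\}.
$$
Start from $j\ge1$. Since $\mu^1(1/O)=1$, we have $\mathbb EJ=1$ and hence $|f(j)|\le1$. Jensen's inequality gives $\mathbb P(J=0)\ge1/2$, and (22) gives $\mathbb P(J=k)\ge\kappa k^{-2-\alpha_0/2}$ for $k\ge1$. If $j,k\le m/4$, then $g(j+k)-g(j)=k$. By (23),
$$
\sigma^2_{\rm unc}(f)\ge\kappa\sum_{k\le m/4}k^{-\alpha_0/2},
$$
which is of the stated order.

The collapsed chain regenerates at 0. In one cycle it visits 0 once, and its numbers of visits to $1,\dots,m$ are independent geometric variables with mean 1 and variance 2. As $f$ is centred, the regenerative formula for the asymptotic variance gives
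$$
\sigma^2_{\rm col}(f)=\frac2{m+1}\sum_{j=1}^mf(j)^2\le2.
$$

*Part 2.* When $O\equiv1$ we have $\operatorname{Var}J=2$, so $\|g\|^2-\|K_{\rm col}g\|^2\le2$. Since $\operatorname{Var}_\pi(g)\ge\kappa m^2$, the first bound follows.

For any function $h$ of $x$,
$$
\|h\|^2-\|Q_1\cdots Q_Th\|^2=\mathbb E\operatorname{Var}\{h(X(2))\mid X(1),P\}.
$$
By (22), the event $\{X(1)=0,\ 1/m\le O\le2/m\}$ has probability at least $\kappa m^{-1-\alpha_0/2}$. On this event the next state is 0 with probability at least $e^{-2}$, and is any given $j\ge1$ with probability at least $e^{-2}/m$. By (23), the conditional variance is at least $e^{-4}\operatorname{Var}_\pi(h)$. This proves the second bound.

*Realisation by SSSMs.* Let the input $\iota_t$ be 1 for even $t$ and 0 for odd $t$. Take $X_1$ uniform, $Z_0=0$, and
$$
Z_t=Z_{t-1}+\iota_tX_t,\qquad Y_t=\big(Z_t,\ (1-\iota_t)(1-X_t)\big)+\eta W_t,
$$
with $W_t$ independent standard normal vectors. Let $y_t=(1/2,0)$ for $t<T$ and $y_T=(1/2+\eta^2\log\lambda,0)$. As $\eta\to0$, the likelihood divided by its value at $x^{(0)}$ converges to $L$. For fixed $\ell$, the stationary laws of $\ell$ iterations of both samplers converge, and so do the variances (4), with $f$ extended by zero. Choosing $\ell$ large and then $\eta$ small transfers the lower bound on $M$. ∎

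**Proof of Proposition 2.** Let the likelihood factor at each time $t\ge3$ be the indicator of $x_t=x_{t-2}$. Choose the factor at time 2 so that the four admissible paths have equal posterior probability. At most four prefixes have positive weight at any time. Once paths of zero weight are dropped, the conditional discrete particle filter with $N\ge4$ never prunes, and backward sampling is exact. With $P$ integrated out, the draws are therefore independent.

With $P$ sampled, let $h(x)$ indicate that the path is constant, and let $\chi(P)$ indicate that $\max(P_{00},P_{11})>1/2$. Given a constant path, $\chi=0$ has probability at most $2^{-T}$. Given an alternating path, $P_{00}$ and $P_{11}$ are ${\rm Beta}(1,m+1)$, so $\chi=1$ has probability at most $2^{-m}$.

The path update keeps $P$ fixed and preserves $\pi$. In stationarity it thus changes $h$ with probability at most $2^{1-m}$. Since $h$ has mean $1/2$, its autocorrelation at lag $k$ is at least $1-k2^{2-m}$. Hence $\tau\ge2^{m-3}$. ∎

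**Proof of Proposition 3.** Put $\widetilde F_t=F_t-\Pi F_t$. Since $Q_tF_t=F_t$,
$$
\|(\Pi-\Pi_t)F_t\|^2\le\varrho_t^2\|F_t-\Pi_tF_t\|^2=\varrho_t^2\big\{\|(\Pi-\Pi_t)F_t\|^2+\|\widetilde F_t\|^2\big\}.
$$
Hence $\Sigma\le\beta\max_t\|\widetilde F_t\|^2$. Both $F_t$ and $\Pi_tF_t$ are orthogonal to $\Delta_t$, so
$$
\|\widetilde F_t\|^2-\|\widetilde F_{t-1}\|^2\le-2\langle\widetilde F_t,\Delta_t\rangle=2\langle(\Pi-\Pi_t)F_t,\Delta_t\rangle.
$$
As $\widetilde F_0=0$, summation gives $\max_t\|\widetilde F_t\|^2\le2\sqrt{\Sigma D}$. Thus $\Sigma\le4\beta^2D$. Lemma 4 does not use the form of $\pi$, and completes the proof. ∎
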